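\documentclass[final,3p,times]{elsarticle}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{example}{Example}
\newcommand{\no}[1]{\overline{#1}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\prev}{\mathbb{P}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cj}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Probabilistic inferences to iterated conditionals of arbitrary depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two-premise centering is the inference from two conditional events $A|H$ and $B|K$ to the iterated conditional $(B|K)|(A|H)$. Sanfilippo, Pfeifer, Over and Gilio determined its coherent assessments and its lower and upper bounds under logical independence. We extend their theorem to any number of logically independent premises, each used once. We mainly study chains, in which every new premise becomes the antecedent or the consequent of the next conditional, and is conjoined with the previous conditional by linearity. For every chain, coherence of an assessment on the premises and on all the successive conclusions amounts to one linear system. This system has exponentially many unknowns, but for rational data we show that it can be decided, and the interval for the next conclusion computed, in polynomial time. For consequent-nested chains we describe the coherent set explicitly and obtain the exact lower and upper bounds from the premises alone. These bounds can be informative at every depth, even where repeated use of the two-premise rule gives only $[0,1]$. For an arbitrary nesting pattern we obtain the exact lower bound when the uncertainties of the premises sum to less than one.
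\end{abstract}

\end{frontmatter}

\section{Introduction}
If the probability of \emph{if $H$ then $A$} is taken to be $P(A|H)$, one has to say what becomes of sentences in which conditionals are themselves conjoined or conditioned. One answer treats such sentences as random quantities \cite{McGee,StJe,Kauf}. Gilio and Sanfilippo developed this answer in the setting of coherence, where conditioning events may have probability zero \cite{GS13,GS14}. In that setting Sanfilippo, Pfeifer, Over and Gilio studied \emph{two-premise centering}: from $\{A|H,B|K\}$ infer $(B|K)|(A|H)$. For logically independent events they found all the coherent assessments on the premises, their conjunction and the conclusion \cite[Theorem~3]{SPOG}. They deduced that, given $x=P(A|H)$ and $y=P(B|K)$, the coherent previsions $\mu$ of the conclusion are given by
\begin{equation}\label{EQ:OLD}
\max\left\{0,\frac{x+y-1}{x}\right\}\le\mu\le\min\left\{1,\frac yx\right\}\quad\text{if }x>0,
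\qquad 0\le\mu\le1\quad\text{if }x=0
\end{equation}
\cite[Theorem~4]{SPOG}. Conditioning can be iterated further, however, as in
\begin{equation}\label{EQ:SENT}
\text{If }\overbrace{\textit{the inn opens if it is Sunday}}^{E_2|H_2}\text{, then if }
\overbrace{\textit{the bus runs if it snows}}^{E_1|H_1}\text{, then }
\overbrace{\textit{Ann comes if invited}}^{E_0|H_0}.
\end{equation}
What do the probabilities of the simple conditionals tell us about such a sentence? Rule \eqref{EQ:OLD} can be applied once for each level, but the result is in general too weak. Suppose that there are $n$ antecedents, each with probability $3/4$, and that the final consequent has probability $1/2$. From $n=3$ on, repeated use of \eqref{EQ:OLD} yields only $[0,1]$. We will see that the exact interval is $[3^{-n},1-3^{-n}]$ for every $n$.

The work which followed \cite{SPOG} has settled the corresponding questions for \emph{conjunctions} of $n$ logically independent conditional events. The Fr\'echet-Hoeffding bounds hold and are sharp \cite{GS19,GS21a}, and the coherent assessments on the family of all conjunctions are known \cite{GS20}. Iterated conditioning has been extended to antecedents and consequents which are conjunctions \cite{GS21b}. Propagation rules have been found for modus ponens \cite{SPG17}, for selected iterated conditionals \cite{SGOP20}, for other definitions of iteration \cite{CS24}, and recently for weak contraposition \cite{CPS26}. Algebraic treatments of compound and iterated conditionals are given in \cite{FGGS22,CFGS25}, and probabilities of nested conditionals in a given stochastic model are computed in \cite{StJe,Kauf}. We know of no earlier description of the coherent assessments, or of sharp bounds, at unbounded depth.

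We give such results for $n+1$ logically independent premises, each used once. The main objects are \emph{chains}, built by adding one premise at a time, either as the new antecedent, as in \eqref{EQ:SENT}, or as the new consequent. For every chain we characterize the coherent assessments on the premises and all the successive conclusions, and we give a polynomial-time procedure for rational data (Theorems~\ref{THM:SYSTEM} and~\ref{THM:POLY}). For chains of the form \eqref{EQ:SENT} we obtain an explicit description of the coherent set and the exact bounds on the last conclusion (Theorems~\ref{THM:PI}--\ref{THM:FORMULA}). Theorems~3--6 of \cite{SPOG} are the case $n=1$.

The paper is arranged as follows. Section~\ref{SEC:PRE} fixes the notions of coherence, conjunction and iterated conditioning, including the way in which a nested conditional enters a conjunction. In Section~\ref{SEC:CENT} we show that conditional premises may be replaced by unconditional ones, and we study coherence for general chains. In Section~\ref{SEC:LU} we determine the lower and upper bounds for consequent-nested chains. In Section~\ref{SEC:OTHER} we find the exact lower bound for every nesting pattern when the uncertainties of the premises sum to less than one, and we show that without this condition the bound can be irrational for rational data. Section~\ref{SEC:CONC} lists what remains open. A known fact on conjunctions is proved again in \ref{APP}.

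\section{Some preliminaries}\label{SEC:PRE}
\subsection{Events, bets and coherence}
An event and its indicator have the same symbol, $\no E$ is the negation of $E$, and $\Omega$ is the sure event. We write $E^1=E$, $E^0=\no E$ and $t^+=\max\{t,0\}$. All random quantities have finitely many values.

An assessed prevision determines a bet. The bet is described by its gain $\Gamma$ for a unit stake and by the event $D\ne\emptyset$ on which it is not called off. For the assessment $\prev(X|H)=\mu$ we have $\Gamma=H(X-\mu)$ and $D=H$.

\begin{definition}\label{DEF:COH}
An assessment with bets $(\Gamma_j,D_j)$ is \emph{coherent} if there are no nonempty finite set $J$ and real stakes $s_j$ such that $\sum_{j\in J}s_j\Gamma_j>0$ everywhere on $\bigvee_{j\in J}D_j$.
\end{definition}

We use the following theorem of the alternative \cite[Theorem~2.9]{Gale}. Given finitely many real functions on a nonempty finite set, either some linear combination of them is positive everywhere, or some probability distribution gives all of them mean zero, but not both.

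\subsection{Conjunctions and tables}
The premises are conditional events $E_0|H_0,\dots,E_n|H_n$, with $n\ge1$. We set
\[
x_i=P(E_i|H_i),\qquad u_i=1-x_i,\qquad \V=\{0,1\}^{n+1},\qquad \HH_S=\bigvee_{i\in S}H_i .
\]
The number $u_i$ is the \emph{uncertainty} of the $i$th premise. Throughout the paper we assume that
\begin{equation}\label{EQ:LI}
F_v=H_0\cdots H_n\,E_0^{v_0}\cdots E_n^{v_n}\ne\emptyset\qquad\text{for every }v\in\V .
\end{equation}
This holds when $E_0,H_0,\dots,E_n,H_n$ are logically independent. It also holds when some of the $H_i$ equal $\Omega$ and the remaining events are logically independent.

Let $\emptyset\ne S\subseteq\{0,\dots,n\}$ and $w\in\{0,1\}^S$. The conjunction $\Cj_w=\bigwedge_{i\in S}(E_i^{w_i}|H_i)$ equals $1$ if all the conjuncts are true and $0$ if one of them is false. Otherwise it equals the prevision of the conjunction of the void conjuncts \cite{GS19}. The bet on it is called off when $\HH_S$ is false. Under coherence, the previsions of all the $\Cj_w$ are the marginals of a single probability distribution $p$ on $\V$ (see \cite{GS20} and \ref{APP}).

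For $f:\V\to\mathbb R$ we write $\mean f$, or $\mean f_p$, for the mean of $f$ under $p$. The symbol $v_i$ also denotes the $i$th coordinate function. We associate with $f$ the random quantity
\[
[f]=\sum_{v\in\V}f(v)\,\Cj_v ,
\]
whose prevision is $\mean f$. To evaluate $[f]$, draw $v$ according to $p$, overwrite $v_i$ with $E_i$ for each $i$ such that $H_i$ is true, and take the mean of $f$. Hence $[1]=1$, $[v_i]=E_i|H_i$, and $\Cj_w=[1_w]$, where $1_w$ is the indicator of the vectors which extend $w$. Moreover,
\begin{equation}\label{EQ:PROP}
f\mapsto[f]\text{ is linear},\qquad f\ge0\ \Rightarrow\ [f]\ge0,\qquad [f]=f(v)\text{ on }F_v .
\end{equation}
By \eqref{EQ:LI} and \eqref{EQ:PROP}, $[f]$ determines $f$. We call $f$ the \emph{table} of $[f]$.

\subsection{Iterated conditioning}\label{SEC:ITER}
The iterated conditional of \cite{GS13,SPOG,GS21b} has the form $Y|X=X\wedge Y+\mu(1-X)$, where $\mu$ is its prevision. To repeat this operation, we must say what $X\wedge Y$ is when $X$ or $Y$ is already an iterated conditional.

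\begin{definition}\label{DEF:ITER}
Let $X=[g]$ and $Y=[f]$, where $f,g$ take values in $[0,1]$ and $g$ is not identically zero. A \emph{conjunction} of $X$ and $Y$ is a quantity $X\wedge Y=[h]$ whose table satisfies
\begin{equation}\label{EQ:FH}
(f+g-1)^+\le h\le\min\{f,g\}.
\end{equation}
The corresponding \emph{iterated conditional}, with prevision $\mu$, is $Y|X=[h+\mu(1-g)]$.
\end{definition}

If $f$ or $g$ takes only the values $0$ and $1$, then \eqref{EQ:FH} forces $h=fg$. This is always the case for chains, so a choice of $h$ arises only in Section~\ref{SEC:OTHER}. The table $fg$ is also the one obtained by extending linearly the rules $\Cj_v\wedge\Cj_v=\Cj_v$ and $\Cj_v\wedge\Cj_{v'}=0$ for $v\ne v'$. When $X$ and $Y$ are conditional events, or conjunctions of them, Definition~\ref{DEF:ITER} gives the objects of \cite{SPOG,GS21b}. When $X$ is an unconditional premise, it gives the usual conditional random quantity $XY+\mu\no X$.

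Let $S$ be the set of indices of the premises which occur in $Y|X$. The bet on $Y|X$ has
\begin{equation}\label{EQ:BET}
\Gamma=[h-\mu g],\qquad D=([g]>0)\wedge\HH_S .
\end{equation}
For $(B|K)|(A|H)$, the event $D$ is $AH\vee\no HK$ if $P(A|H)>0$ and $AH$ otherwise, in agreement with \cite{SPOG}. A bet on a premise or on a conjunction $[h]$ is the case $g=1$ of \eqref{EQ:BET}.

In the discarded cases a coherent assessor just gets the price back. This is clear when $[g]=0$. When $\HH_S$ is false, the gain is $\mean h-\mu\mean g$. This number must be zero, because it is the constant gain obtained by adding bets on the $\Cj_v$ with stakes $\mu g(v)-h(v)$.

If $\mu\notin[0,1]$, then $\Gamma$ has a constant nonzero sign on $D$. We therefore consider only assessments with values in $[0,1]$, and then all tables take values in $[0,1]$. Finally, the values of a nested conditional depend on the previsions of its parts. An assessment which omits some of these is called coherent when it can be completed to a coherent assessment on all the parts and all the $\Cj_w$.

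\section{Centering with many premises}\label{SEC:CENT}
\subsection{From conditional to unconditional premises}
Several propagation rules are known to remain the same when events are replaced by conditional events \cite{SPOG,SPG17,CPS26}. We first show that this is true of every rule. The proof uses the device of concentrating on $H_0\cdots H_n$, which appears in \cite{SPOG,GS20,GS21a}.

\begin{theorem}\label{THM:TRANSFER}
Assume \eqref{EQ:LI}. For $j=1,\dots,r$, let $\mu_j\in[0,1]$, and let $h_j,g_j$ be tables with $0\le h_j\le g_j\le1$ and $g_j$ not identically zero. The assessment $(\mu_1,\dots,\mu_r)$ on the quantities $[h_j+\mu_j(1-g_j)]$ is coherent if and only if, for every nonempty $J\subseteq\{1,\dots,r\}$, there is a distribution $p_J$ on $\V$ such that
\begin{equation}\label{EQ:PJ}
\mean{h_j-\mu_jg_j}_{p_J}=0\quad(j\in J),\qquad \sum_{j\in J}\mean{g_j}_{p_J}>0 .
\end{equation}
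In particular, the coherent assessments are the same as for logically independent unconditional premises.
\end{theorem}
\begin{proof}
Put $\gamma_j=h_j-\mu_jg_j$ and $U_J=\{v:\sum_{j\in J}g_j(v)>0\}$. For $j\in J$, the function $\gamma_j$ vanishes outside $U_J$. So a distribution satisfying \eqref{EQ:PJ} may be conditioned on $U_J$. By the theorem of the alternative, $p_J$ exists if and only if no combination $\sum_{j\in J}s_j\gamma_j$ is positive throughout $U_J$.

Suppose that $\gamma=\sum_{j\in J}s_j\gamma_j$ is positive throughout $U_J$. Then $\gamma\ge\delta\sum_{j\in J}g_j$ on $\V$ for some $\delta>0$. By \eqref{EQ:PROP}, whatever the previsions of the conjunctions are, the gain $[\gamma]$ is at least $\delta\sum_{j\in J}[g_j]$. This is positive on $\bigvee_{j\in J}D_j$, so the assessment is incoherent.

Conversely, suppose that every $p_J$ exists, and assess the conjunctions $\Cj_w$ by $p=p_{\{1,\dots,r\}}$. A combination of bets on the quantities indexed by a set $J$ and on some conjunctions has gain $[\gamma]$, where
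\[
\gamma=\sum_{j\in J}s_j\gamma_j+\sum_wt_w\bigl(1_w-\mean{1_w}_p\bigr).
\]
If some conjunction is involved, no event $F_v$ is discarded. As $\mean\gamma_p=0$, there is a $v$ with $\gamma(v)\le0$. If no conjunction is involved, there is a $v\in U_J$ with $\gamma(v)\le0$, and $F_v\subseteq\bigvee_{j\in J}D_j$ by \eqref{EQ:BET}. In both cases $F_v$ is possible and not discarded, and the gain on it is $\gamma(v)\le0$. Hence the assessment is coherent.

The last assertion holds because \eqref{EQ:PJ} does not mention the events $H_i$.
\end{proof}

\subsection{The coherent assessments on a chain}
\begin{definition}\label{DEF:CHAIN}
A \emph{chain of depth $n$} is a sequence $X_0=E_0|H_0,\,X_1,\dots,X_n$ in which, for each $k\ge1$,
\[
X_k=X_{k-1}\,|\,(E_k|H_k)\quad(\text{a \emph{c-step}})\qquad\text{or}\qquad X_k=(E_k|H_k)\,|\,X_{k-1}\quad(\text{an \emph{a-step}}).
\]
The chain is \emph{consequent-nested} if it has only c-steps, and \emph{antecedent-nested} if it has only a-steps.
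\end{definition}

Sentence \eqref{EQ:SENT} is consequent-nested of depth two. We write $\mu_k=\prev(X_k)$, so that $\mu_0=x_0$, and $Z_k=X_{k-1}\wedge(E_k|H_k)$. Let $g_k$ and $a_k$ be the table and the prevision of the antecedent of $X_k$. Thus $(g_k,a_k)=(v_k,x_k)$ at a c-step and $(g_k,a_k)=(f_{k-1},\mu_{k-1})$ at an a-step, where the tables $f_k$ of the $X_k$ are
\begin{equation}\label{EQ:FK}
f_0=v_0,\qquad f_k=v_kf_{k-1}+\mu_k(1-g_k).
\end{equation}
The table $f_k$ depends only on $v_0,\dots,v_k$, and it equals $1$ when all these coordinates are $1$. By induction it also takes the value $0$: choose $f_{k-1}=0$, $v_k=1$ at a c-step, and $f_{k-1}=1$, $v_k=0$ at an a-step.

Antecedents with prevision zero usually make it necessary to solve a sequence of linear systems. For a chain, one system is enough.

\begin{theorem}\label{THM:SYSTEM}
Assume \eqref{EQ:LI}. An assessment $(x_0,\dots,x_n,\mu_1,\dots,\mu_n)\in[0,1]^{2n+1}$ on the premises and on the members $X_1,\dots,X_n$ of a chain is coherent if and only if some distribution $p$ on $\V$ satisfies
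\[
(\Sigma)\qquad \mean{v_i}=x_i\quad(0\le i\le n),\qquad \mean{f_k}=\mu_k\quad(1\le k\le n).
\]
In that case its unique coherent extension to $Z_1,\dots,Z_n$ is $\prev(Z_k)=a_k\mu_k$.
\end{theorem}
\begin{proof}
We apply Theorem~\ref{THM:TRANSFER}, noting that $v_kf_{k-1}-\mu_kg_k=f_k-\mu_k$. Condition \eqref{EQ:PJ} for the premises together with $X_1,\dots,X_n$ is $(\Sigma)$. Every solution of $(\Sigma)$ has $\mean{v_kf_{k-1}}=\mu_k\mean{g_k}=a_k\mu_k$, so no other prevision of $Z_k$ is coherent.

Now let $p$ solve $(\Sigma)$, and assess $\prev(Z_k)=a_k\mu_k$. Then $p$ satisfies \eqref{EQ:PJ} for every subfamily which contains a premise or some $Z_k$, since these have $g=1$. It remains to treat a subfamily $\{X_k:k\in J\}$ with $\emptyset\ne J\subseteq\{1,\dots,n\}$. We construct $p_J$ one coordinate at a time. Let $j=\min J$.

If step $j$ is a c-step, put $v_j=1$, and choose $v_0,\dots,v_{j-1}$ so that $f_{j-1}$ is $1$ with probability $\mu_j$ and $0$ otherwise. If it is an a-step, put $v_0=\dots=v_{j-1}=1$, and let $v_j=1$ with probability $\mu_j$. In both cases $\mean{g_j}=1$ and $\mean{f_j}=\mu_j$.

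Let $k>j$. At a c-step put $v_k=0$, so that $f_k=\mu_k$. At an a-step let $v_k=1$ with probability $\mu_k$, independently of the earlier coordinates. Then $f_k-\mu_k=f_{k-1}(v_k-\mu_k)$ has mean zero. Thus \eqref{EQ:PJ} holds.
\end{proof}

\subsection{Checking coherence in polynomial time}
System $(\Sigma)$ has $2^{n+1}$ unknowns, and the tables can be just as complicated. In an antecedent-nested chain with all $\mu_k\in(0,1)$, the table $f_n$ takes $2^n+1$ distinct values. We show that linear functions can nevertheless be optimized quickly over the points associated with the system.

We then use the equivalence of optimization and separation \cite[Lemma~6.2.4 and Theorem~6.4.9]{GLS}, as was done for probabilistic satisfiability in \cite{GKP}. It says the following. For rational polytopes whose vertices, or whose defining inequalities, each have polynomially bounded encoding length, linear optimization is solvable in polynomial time if and only if separation is. The separation problem asks whether a given point belongs to the polytope, and for a separating hyperplane if it does not.

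\begin{theorem}\label{THM:POLY}
Assume \eqref{EQ:LI}. For chains of any depth, with any sequence of a-steps and c-steps and with rational data, the following can be done in time polynomial in the length of the input:
\begin{itemize}
\item[(i)] deciding whether $(x_0,\dots,x_n,\mu_1,\dots,\mu_n)$ is coherent;
\item[(ii)] given a coherent assessment $(x_0,\dots,x_n,\mu_1,\dots,\mu_{n-1})$, computing the set of its coherent extensions $\mu_n$, which is a closed interval.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $\II$ be the convex hull of the points $Q_v=(v_0,\dots,v_n,f_1(v),\dots,f_n(v))$, $v\in\V$. Each $Q_v$ has polynomial encoding length. By Theorem~\ref{THM:SYSTEM}, coherence means that the assessment belongs to $\II$. So it suffices to maximize in polynomial time a given function $\sum_i\alpha_iv_i+\sum_k\beta_kf_k(v)$, with rational coefficients, over $v\in\V$.

By \eqref{EQ:FK} we have $f_k=T_k^{v_k}(f_{k-1})$, where
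\[
\begin{array}{lll}
T_k^1(t)=t,& T_k^0(t)=\mu_k&\text{at a c-step},\\[2pt]
T_k^1(t)=\mu_k+(1-\mu_k)t,& T_k^0(t)=\mu_k(1-t)&\text{at an a-step}.
\end{array}
\]
In both cases the two affine maps send $[0,1]$ onto subintervals of $[0,1]$ with \emph{disjoint interiors}. Define functions on $[0,1]$ by $V_n=0$ and
\[
V_{k-1}(t)=\max_{b\in\{0,1\}}\bigl\{\alpha_kb+\beta_kT_k^b(t)+V_k(T_k^b(t))\bigr\}.
\]
Then $V_k(t)$ is the largest possible sum of the terms with index greater than $k$, given that $f_k=t$. The required maximum is $\max\{V_0(0),\,\alpha_0+V_0(1)\}$.

Each $V_k$ is convex and piecewise affine. Suppose that it has $e$ breakpoints in $(0,1)$. Each breakpoint of $V_k\circ T_k^b$ in $(0,1)$ comes from a breakpoint of $V_k$ in the interior of $T_k^b([0,1])$. So the two functions in braces have at most $e$ breakpoints \emph{in total}. Hence $V_{k-1}$ is the maximum of at most $e+2$ affine functions, and it has at most $e+1$ breakpoints. It follows that $V_k$ has at most $n-k+1$ affine pieces.

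We compute these pieces for $k=n,\dots,0$, and store with each one a choice of $v_{k+1},\dots,v_n$ which produces it. The coefficients of a piece are affine in each of the input numbers, and are bounded in absolute value by $\sum_i|\alpha_i|+\sum_k|\beta_k|$. So they have polynomial encoding length. This gives the maximum and a maximizer in polynomial time.

(ii) Let $\II^*$ be the polytope obtained by replacing the last coordinate of $Q_v$ with $v_nf_{n-1}(v)$. This is the polytope of a chain whose last step is a c-step with parameter $0$, so by (i) separation for $\II^*$ takes polynomial time. The same then holds for the nonempty segment obtained from $\II^*$ by fixing the first $2n$ coordinates at the given values. We can therefore compute the range $[z',z'']$ of the last coordinate on that segment.

Given the other equations of $(\Sigma)$, the equation $\mean{f_n}=\mu_n$ reads $\mean{v_nf_{n-1}}=a_n\mu_n$, and we have $0\le\mean{v_nf_{n-1}}\le a_n$. So the coherent extensions form the interval $[z'/a_n,z''/a_n]$ if $a_n>0$, and $[0,1]$ if $a_n=0$.
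\end{proof}

\section{Lower and upper bounds for consequent-nested centering}\label{SEC:LU}
In this section the chain is consequent-nested, so that
\[
f_k=v_kf_{k-1}+\mu_k(1-v_k).
\]
We first describe the set of all coherent assessments. From it we derive the propagation rule, and then a formula in terms of the premises alone.

\subsection{The set of all coherent assessments}\label{SEC:PROFILE}
The solutions of $(\Sigma)$ give many different distributions to $f_k$. It turns out that one of them is the most dispersed, and that this one alone governs all later steps. We represent it by a nondecreasing step function $q_k:(0,1]\to[0,1]$, regarded as a random quantity under Lebesgue measure. Values at finitely many points are ignored, and integrals without limits are over $(0,1]$.

Let $q_0$ equal $0$ on $(0,1-x_0]$ and $1$ on $(1-x_0,1]$. Given $q_{k-1}$, put
\begin{equation}\label{EQ:Z}
z_k'=\int_0^{x_k}q_{k-1},\qquad z_k''=\int_{u_k}^1q_{k-1}.
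\end{equation}
As $t$ moves from $0$ to $x_k$, the integral of $q_{k-1}$ over the complement of $(t,t+u_k]$ moves continuously from $z_k''$ down to $z_k'$. If $z_k'\le x_k\mu_k\le z_k''$, take the largest $t$ for which this integral equals $x_k\mu_k$, and set $W_k=(t,t+u_k]$. We obtain $q_k$ by replacing the values of $q_{k-1}$ on $W_k$ with $\mu_k$ and sorting the result in nondecreasing order. Thus, for every function $\psi$,
\begin{equation}\label{EQ:STEP}
\int\psi(q_k)=\int_{W_k^c}\psi(q_{k-1})+u_k\psi(\mu_k),
\qquad
\mean{\psi(f_k)}=\mean{v_k\psi(f_{k-1})}+u_k\psi(\mu_k),
\end{equation}
where the second identity holds whenever $\mean{v_k}=x_k$. In particular, $\int q_k=\mu_k$.

The part of the distribution removed at each step, a quantile interval with prescribed mass and mean, is the \emph{shadow of an atom} of Beiglb\"ock and Juillet \cite[Example~4.7]{BJ}; see also \cite{BHN}. We prove the property of it that we need.

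\begin{theorem}\label{THM:PI}
Assume \eqref{EQ:LI}. An assessment $(x_0,\dots,x_n,\mu_1,\dots,\mu_n)\in[0,1]^{2n+1}$ on a consequent-nested chain is coherent if and only if, successively for $k=1,\dots,n$,
\begin{equation}\label{EQ:PI}
z_k'\le x_k\mu_k\le z_k''.
\end{equation}
In that case:
\begin{itemize}
\item[(a)] under some solution of $(\Sigma)$, the table $f_n$ has the distribution of $q_n$;
\item[(b)] every solution of $(\Sigma)$ satisfies $\mean{\psi(f_n)}\le\int\psi(q_n)$ for all convex $\psi:\mathbb R\to\mathbb R$.
\end{itemize}
\end{theorem}
\begin{proof}
By Theorem~\ref{THM:SYSTEM}, coherence is the solvability of $(\Sigma)$. We use induction on $n$. The case $n=0$ is immediate, since $\mean{v_0}=x_0$ gives $f_0$ the distribution of $q_0$. Write $Y=f_{n-1}$, $q=q_{n-1}$ and $W=W_n$.

Suppose that \eqref{EQ:PI} holds for all $k$. Take a solution for depth $n-1$ under which $Y$ has the distribution of $q$. Given $v_0,\dots,v_{n-1}$, let $v_n=0$ with probability equal to the fraction of the level set $\{q=Y\}$ which lies in $W$. Then $\mean{v_n}=x_n$, and $f_n$ has the distribution of $q_n$, whose mean is $\mu_n$. This proves coherence and (a).

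Conversely, let $p$ be any solution of $(\Sigma)$. By induction, \eqref{EQ:PI} holds for $k<n$, and (b) holds for $Y$ and $q$. Moreover $\mean{v_nY}=x_n\mu_n$. For every real $\alpha$ we therefore have
\begin{align*}
x_n\mu_n&\le\alpha x_n+\mean{(Y-\alpha)^+}\le\alpha x_n+\int(q-\alpha)^+,\\
x_n\mu_n&\ge\alpha x_n-\mean{(\alpha-Y)^+}\ge\alpha x_n-\int(\alpha-q)^+.
\end{align*}
If $\alpha$ separates the values of $q$ on $(0,u_n]$ from those on $(u_n,1]$, the first line ends with $z_n''$. If $\alpha$ separates the values on $(0,x_n]$ from those on $(x_n,1]$, the second line ends with $z_n'$. So \eqref{EQ:PI} holds for $k=n$, and $W$ is defined.

To prove (b), choose $\alpha\le\beta$ such that $q\le\alpha$ to the left of $W$, $\alpha\le q\le\beta$ on $W$, and $q\ge\beta$ to the right of $W$. Let $\lambda$ be the affine function which agrees with $\psi$ at $\alpha$ and $\beta$, or a supporting line of $\psi$ at $\alpha$ if $\alpha=\beta$. The convex function $\varphi=\psi-\lambda$ is nonpositive on $[\alpha,\beta]$ and nonnegative outside $(\alpha,\beta)$. Since $\varphi^+$ is convex too,
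\[
\mean{v_n\varphi(Y)}\le\mean{\varphi^+(Y)}\le\int\varphi^+(q)=\int_{W^c}\varphi(q).
\]
Also $\mean{v_n\lambda(Y)}=\int_{W^c}\lambda(q)$, because on both sides the total mass is $x_n$ and the first moment is $x_n\mu_n$. Adding, we obtain $\mean{v_n\psi(Y)}\le\int_{W^c}\psi(q)$. Now (b) follows from \eqref{EQ:STEP}.
\end{proof}

\begin{remark}
The function $q_k$ has at most $k+2$ values, so \eqref{EQ:PI} can be checked with $O(n^2)$ arithmetic operations and comparisons. For $n=1$ we have $z_1'=(x_0+x_1-1)^+$ and $z_1''=\min\{x_0,x_1\}$. Together with $\prev(Z_1)=x_1\mu_1$, this gives Theorems~3 and~5 of \cite{SPOG}.
\end{remark}

\begin{example}
The function $q_1$ takes the values $0,\mu_1,1$ on intervals of lengths $x_1(1-\mu_1)$, $u_1$, $x_1\mu_1$. Hence
\[
z_2'=\max\{0,\ x_2+\mu_1-1,\ x_2\mu_1-x_1\mu_1(1-\mu_1)\},\qquad
z_2''=\min\{x_2,\ \mu_1,\ x_2\mu_1+x_1\mu_1(1-\mu_1)\}.
\]
So an assessment on sentence \eqref{EQ:SENT} and its parts is coherent exactly when both steps obey rule \eqref{EQ:OLD} and, in addition,
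\[
x_2\,|\mu_2-\mu_1|\le x_1\mu_1(1-\mu_1).
\]
\end{example}

\subsection{The propagation rule}
Suppose that the premises and the first $r$ conclusions have been coherently assessed, where $0\le r<n$. The \emph{lower run} $\mu_{r+1}',\dots,\mu_n'$ takes at each step the least value which is coherent with the values already chosen. By Theorem~\ref{THM:PI} this value is $z_k'/x_k$, or $0$ if $x_k=0$. The \emph{upper run} $\mu_{r+1}'',\dots,\mu_n''$ always takes the greatest value, which is $z_k''/x_k$, or $1$ if $x_k=0$. Each run has its own functions $q_k$. The next result shows that these stepwise choices are globally optimal.

\begin{theorem}\label{THM:RUN}
Assume \eqref{EQ:LI}. Given a coherent assessment $(x_0,\dots,x_n,\mu_1,\dots,\mu_r)$ on a consequent-nested chain, the extension $\mu_n=\prev(X_n)$ is coherent if and only if $\mu_n\in[\mu_n',\mu_n'']$.
\end{theorem}
\begin{proof}
Both runs are coherent by Theorem~\ref{THM:PI}. Take any coherent completion $\mu_{r+1},\dots,\mu_n$ and a solution $p$ of its system $(\Sigma)$. Let the $q_k$ be those of the lower run, for which $W_k=(x_k,1]$ when $k>r$. We claim that, for $r\le k\le n$,
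\begin{equation}\label{EQ:DCX}
\mean{\psi(f_k)}\le\int\psi(q_k)\qquad\text{for every nonincreasing convex }\psi .
\end{equation}
For $k=r$ this is Theorem~\ref{THM:PI}(b). Assume it for $k-1$, and let $\alpha$ separate the values of $q_{k-1}$ on $(0,x_k]$ from those on $(x_k,1]$. The function $(\psi-\psi(\alpha))^+$ is nonincreasing and convex, so
\[
\mean{v_k\psi(f_{k-1})}\le x_k\psi(\alpha)+\int\bigl(\psi(q_{k-1})-\psi(\alpha)\bigr)^+=\int_0^{x_k}\psi(q_{k-1}).
\]
With $\psi(t)=-t$ this gives $x_k\mu_k\ge z_k'$, and hence $\mu_k\ge\mu_k'$. For a general nonincreasing convex $\psi$ we then have $\psi(\mu_k)\le\psi(\mu_k')$, and \eqref{EQ:STEP} yields \eqref{EQ:DCX}. In particular, $\mu_n\ge\mu_n'$.

Replacing $v_0$ by $1-v_0$, $x_0$ by $1-x_0$, and each $\mu_k$ by $1-\mu_k$ turns each $f_k$ into $1-f_k$. This symmetry preserves the solvability of $(\Sigma)$ and exchanges the two runs. Therefore $\mu_n\le\mu_n''$.

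It remains to obtain the intermediate values. The distributions $p$ with $\mean{v_i}=x_i$ for all $i$ and $\mean{f_k}=\mu_k$ for $k\le r$ form a nonempty convex set. If $x_k>0$ for all $k>r$, each such $p$ determines the remaining previsions successively by $\mu_k=\mean{v_kf_{k-1}}/x_k$. So $\mu_n$ is a continuous function of $p$, and its range is an interval. If $x_k=0$ for some $k>r$, take a solution for any coherent completion. Under it $v_k=0$ with probability one. For every $t\in[0,1]$ it remains a solution when we reset $\mu_k=\dots=\mu_n=t$, since then $f_k=\dots=f_n=t$ with probability one. So every value in $[0,1]$ is coherent.
\end{proof}

\subsection{Bounds from the premises alone}
For $r=0$ the runs can be written down directly. Given $x_1,\dots,x_n$ and $c\in[0,1]$, we set $M(c)=0$ if $c\le u_k$ for some $k\in\{1,\dots,n\}$. Otherwise $x_1,\dots,x_n$ are positive, and we set $M(c)=m_n$, where
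\begin{equation}\label{EQ:M}
m_0=1,\qquad m_k=\frac1{x_k}\sum_{j=0}^{k-1}(d_{j,k}-d_{j-1,k})\,m_j ,
\end{equation}
with $d_{-1,k}=0$ and $d_{j,k}=(c-u_{j+1}-\dots-u_k)^+$ for $0\le j<k$.

\begin{theorem}\label{THM:FORMULA}
Assume \eqref{EQ:LI}, and let $X_n$ be the last member of a consequent-nested chain. Given any $(x_0,\dots,x_n)\in[0,1]^{n+1}$, the extension $\mu=\prev(X_n)$ is coherent if and only if
\[
M(x_0)\le\mu\le1-M(1-x_0).
\]
The lower bound is positive if and only if $x_0+x_k>1$ for every $k\ge1$. The upper bound is less than $1$ if and only if $x_k>x_0$ for every $k\ge1$.
\end{theorem}
\begin{proof}
Every assessment on the premises is coherent, by Theorem~\ref{THM:TRANSFER} applied with a product distribution. By Theorem~\ref{THM:RUN} and the symmetry used in its proof, it suffices to show that the lower run for $r=0$ ends with $M(c)$, where $c=x_0$, and that $m_n>0$ whenever $u_1,\dots,u_n<c$.

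Put $s_0=0$ and $s_k=u_1+\dots+u_k$. Let $m(t)=1$ for $t\le0$, and $m(t)=m_j$ for $s_{j-1}<t\le s_j$. We claim that, as long as $u_1,\dots,u_k<c$, the lower run has $\mu_j'=m_j$ for $1\le j\le k$, that $m_0\ge\dots\ge m_k>0$, and that
\begin{equation}\label{EQ:QUEUE}
q_k=0\ \text{ on }(0,1-c],\qquad q_k(1-c+t)=m(s_k-t)\quad(0<t\le c).
\end{equation}
This is clear for $k=0$. Assume it for $k-1$, and let $u_k<c$. Since $x_k=(1-c)+(c-u_k)$, and $d_{j,k}$ is the length of the possibly empty interval $(s_k-c,s_j]$, we have
\[
z_k'=\int_{s_k-c}^{s_{k-1}}m(t)\,dt=\sum_{j=0}^{k-1}(d_{j,k}-d_{j-1,k})\,m_j .
\]
The interval of integration has length $c-u_k>0$, so $\mu_k'=m_k>0$.

Next, $m_k$ is the average of the nondecreasing function $q_{k-1}$ over $(0,x_k]$. Hence $m_k\le\int q_{k-1}\le m_{k-1}$, because this integral is $m_{k-1}$ for $k\ge2$ and $c$ for $k=1$. So $m_k$ does not exceed any positive value of $q_{k-1}$. Therefore $q_k$ arises from $q_{k-1}$ by deleting the top piece of length $u_k$, and inserting a piece of length $u_k$ and height $m_k$ immediately after the zeros. This is \eqref{EQ:QUEUE}, and the claim is proved.

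Finally, suppose that $k$ is the first index with $u_k\ge c$. Then $q_{k-1}$ vanishes on $(0,1-c]\supseteq(0,x_k]$. Thus $\mu_k'=0$ and $q_k=0$, and the lower run stays at $0$.
\end{proof}

\begin{remark}
For $n=1$ and $x_1>0$ we have $M(x_0)=(x_0+x_1-1)^+/x_1$ and $1-M(1-x_0)=\min\{1,x_0/x_1\}$. For $x_1=0$ the interval is $[0,1]$. This is rule \eqref{EQ:OLD}. At greater depth, whether the bounds are informative depends only on comparing the consequent with each antecedent separately. In particular, the lower bound can be positive although the conjunction of the antecedents may have prevision zero.
\end{remark}

\begin{example}\label{EX:THREE}
Let $x_0=1/2$ and $x_1=\dots=x_n=3/4$. For $c=1/2$ we have $d_{k-1,k}=1/4$ and $d_{j,k}=0$ for $j<k-1$. So $m_k=m_{k-1}/3$, and the coherent previsions of $X_n$ form the interval $[3^{-n},1-3^{-n}]$. Repeated use of \eqref{EQ:OLD} gives $[1/3,2/3]$, then $[1/9,8/9]$, and then $[0,1]$ for all $n\ge3$.

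With unconditional premises, the Import-Export Principle would identify $X_n$ with $E_0|E_1\cdots E_n$. The probability of that conditional event is unconstrained already for $n=2$, since $E_1E_2$ may agree with $E_0$, or with $\no E_0$, with probability one.
\end{example}

\section{Other nesting patterns}\label{SEC:OTHER}
Now let $T$ be any expression built from the $n+1$ premises by iterated conditioning, with each premise used exactly once. The antecedent and the consequent of a subformula may both be nested. Each conjunction may be any one allowed by \eqref{EQ:FH}, and the choice may depend on the assessment. Repeated use of the lower bound in \eqref{EQ:OLD} gives the numbers
\[
\ell(E_i|H_i)=x_i,\qquad
\ell(Y|X)=\begin{cases}\left(1-\dfrac{1-\ell(Y)}{\ell(X)}\right)^{+},&\text{if }\ell(X)>0,\\[6pt]0,&\text{if }\ell(X)=0.\end{cases}
\]
Example~\ref{EX:THREE} shows that $\ell(T)$ need not be sharp. It is sharp when the premises are probable enough, and the distribution which shows this is the classical extremal one for the lower Fr\'echet-Hoeffding bound.

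\begin{theorem}\label{THM:TREE}
Assume \eqref{EQ:LI}. Every coherent extension of $(x_0,\dots,x_n)$ satisfies $\prev(T)\ge\ell(T)$. If $u_0+\dots+u_n<1$, then the assessment which gives the prevision $\ell(R)$ to every subformula $R$ of $T$ is coherent. In that case $\ell(T)$ is the exact lower bound.
\end{theorem}
\begin{proof}
By induction and \eqref{EQ:FH}, the table of a subformula equals $1$ whenever the coordinates of all its premises equal $1$. In particular, no antecedent has the zero table. For a subformula $Y|X$, let $f,g,h,\mu$ be as in Definition~\ref{DEF:ITER}.

Given a coherent assessment, Theorem~\ref{THM:TRANSFER} provides a distribution with $\mean{v_i}=x_i$ and with $\mean h=\mu\mean g$ at every subformula $Y|X$. The mean of each table is then the assessed prevision. So \eqref{EQ:FH} gives $\mu\,\prev(X)\ge\prev(X)+\prev(Y)-1$. If $\ell(X)>0$, it follows by induction that
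\[
1-\mu\le\frac{1-\prev(Y)}{\prev(X)}\le\frac{1-\ell(Y)}{\ell(X)} .
\]
As $\mu\ge0$ in every case, this proves the first assertion.

Now assume that $\sum_iu_i<1$, and assess every subformula by $\ell$. Let $p$ give mass $u_i$ to the vector whose only zero is in position $i$, and the remaining positive mass to $(1,\dots,1)$. Then $\mean{v_i}=x_i$. We show by induction that the table of each subformula $R$ has mean $\ell(R)$.

Consider $Y|X$, with $\mean f=\ell(Y)$ and $\mean g=\ell(X)$. The subformulas $X$ and $Y$ have no premise in common, so $f=1$ or $g=1$ at each point of the support of $p$. There \eqref{EQ:FH} forces $h=f+g-1$. Hence
\[
\ell(X)+\ell(Y)-1=\mean h\ge p(1,\dots,1)>0 .
\]
Thus $\mean g>0$ and $\ell(Y|X)=\mean h/\mean g$, so the table of $Y|X$ has mean $\ell(Y|X)$. We have also shown that $p$ satisfies \eqref{EQ:PJ} for every subfamily. By Theorem~\ref{THM:TRANSFER}, the assessment is coherent.
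\end{proof}

\begin{remark}
Taking $x_0=\dots=x_n=1$ shows that centering is p-valid for every nesting pattern: premises of probability one force $\prev(T)=1$. For $\sum_iu_i<1$, the exact lower bounds for the consequent-nested chain and for the antecedent-nested chain are, respectively,
\[
1-\frac{u_0}{x_1\cdots x_n}\qquad\text{and}\qquad
1-\cfrac{u_n}{1-\cfrac{u_{n-1}}{\ddots\;1-\cfrac{u_1}{1-u_0}}}\,.
\]
\end{remark}

The bounds in Theorem~\ref{THM:FORMULA} are rational whenever the data are. The next example shows that no formula with this property exists for antecedent-nested chains.

\begin{example}\label{EX:IRR}
Take the antecedent-nested chain of depth three, with $(x_0,x_1,x_2,x_3)=(1/2,\,7/8,\,7/10,\,4/5)$. We show that the exact lower bound on $\mu_3$ is
\[
\frac{3\sqrt6}{8}-\frac{37}{160}=0.687\ldots,
\]
whereas $\ell(X_3)=2/3$.

Consider a solution of $(\Sigma)$, and write $\mu=\mu_1$. By \eqref{EQ:OLD}, $\mu\in[3/4,1]$. The table $f_1$ takes the values $0,\mu,1$ with probabilities $(1-\mu)/2$, $1/2$, $\mu/2$. Put
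\[
d=\mean{v_2f_1}=\mu\mu_2,\qquad c=\mean{v_2v_3f_1}.
\]
Since $\mean{v_2v_3}\ge1/2$, and $f_1\ge\mu$ outside a set of probability $(1-\mu)/2$, we have $\mu^2/2\le c\le d\le\mu$. From $f_2=\mu_2+f_1(v_2-\mu_2)$ and $\mean{(1-v_3)f_2}=\mu_2(1-\mu_3)$ we obtain
\begin{align*}
x_3-\mu_3&=\frac{\mean{(1-v_3)f_1(v_2-\mu_2)}}{\mu_2}\le\frac{(d-c)(1-\mu_2)}{\mu_2}=\mu+c-d-\frac{\mu c}{d}\\
&\le\bigl(\sqrt\mu-\sqrt c\bigr)^2\le\Bigl(\sqrt\mu-\frac{\mu}{\sqrt2}\Bigr)^2\le\frac{33}{32}-\frac{3\sqrt6}{8}.
\end{align*}
The last step uses that $\sqrt\mu-\mu/\sqrt2$ is positive and decreasing on $[3/4,1]$. This proves the bound.

To attain it, take $\mu=3/4$. Form an event of probability $1/2$ from $\{f_1=1\}$ and a part of $\{f_1=3/4\}$ of probability $1/8$. Split this event into $\{v_2=0\}$ and $\{v_3=0\}$, with probabilities $3/10$ and $1/5$. Then the first inequality is an equality, and $c=9/32=\mu^2/2$. By varying the split, $d$ takes every value in $[9/20,\,77/160]$. This interval contains $\sqrt{\mu c}=3\sqrt6/16$, and for that value of $d$ all the inequalities are equalities.
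\end{example}

\section{Conclusions}\label{SEC:CONC}
We have extended the analysis of two-premise centering in \cite{SPOG} from depth one to arbitrary depth, under the independence condition \eqref{EQ:LI} and with each premise used once. For every chain, the coherent assessments on the premises and the successive conclusions are described by one linear system, which can be decided in polynomial time for rational data. For consequent-nested chains we have obtained an explicit test of coherence, and the exact interval for the last conclusion given the premises and any initial segment of the conclusions. For all nesting patterns we have obtained the exact lower bound when the uncertainties sum to less than one.

For chains which contain a-steps, we have not determined the interval from the premises alone, apart from the lower bound in Theorem~\ref{THM:TREE}. Example~\ref{EX:IRR} shows that its endpoints can be irrational. It is also open whether Theorem~\ref{THM:POLY} extends to patterns in which the antecedent and the consequent are both nested. There the answer may depend on the conjunction chosen in \eqref{EQ:FH}.

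\appendix
\section{A technical aspect of coherence}\label{APP}
We verify that coherent previsions $x_w=\prev(\Cj_w)$ are the marginals of a distribution on $\V$. The result is due to Gilio and Sanfilippo \cite{GS20}. Let the empty conjunction be the constant $1$. For $w\in\{0,1\}^S$ and $j\notin S$, let $w0$ and $w1$ be the two extensions of $w$ to $S\cup\{j\}$.

We prove by induction on $|S|$ that $x_w=x_{w0}+x_{w1}$. First, $\Cj_w=\Cj_{w0}+\Cj_{w1}$ on $\HH_{S\cup\{j\}}$. Indeed, if a conjunct of $\Cj_w$ is false, all three terms vanish. If $H_j$ is true, one term on the right is zero and the other equals $\Cj_w$. In the remaining case the void conjuncts of $\Cj_w$ correspond to a proper subset of $S$, and the identity is the induction hypothesis for that subset. Hence bets with stakes $1,-1,-1$ on these three quantities give the constant gain $x_{w0}+x_{w1}-x_w$ on $\HH_{S\cup\{j\}}$, where the first bet is omitted if $S=\emptyset$. By coherence this constant is zero.

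On $\HH_S$, each value of $\Cj_w$ is $0$, $1$, or the prevision of a shorter conjunction. So $x_w\ge0$, again by induction. Therefore $p(v)=x_v$ is a probability distribution on $\V$ with marginals $x_w$.

\end{document}
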